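\documentclass[12pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\dd}{\,{\rm d}}

\title{The single-item continuous double auction: existence of equilibrium, and uniqueness for regular supply and demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
The single-item continuous double auction game of Ruijgrok (2012), which has a continuum of buyers and sellers, is studied for arbitrary continuous, strictly monotone, intersecting supply and demand functions. Mixed strategies are allowed. It is shown that a Bayesian Nash equilibrium with trade always exists. If supply and demand are regular in the sense of Myerson, this equilibrium is unique, apart from the orders of those who never trade, and its strategies are pure, continuous and strictly increasing. The earlier result was that linear markets have at most one equilibrium in differentiable, strictly increasing strategies. Regularity cannot be omitted: a market with analytic supply and demand and at least two equilibria is constructed. In linear markets the total expected profit in equilibrium is at least that of the competitive market, and the cases of equality are determined. In regular nonlinear markets it can be larger or smaller. (JEL C72, D44)
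\end{abstract}
KEYWORDS: Continuous double auction; Bayesian Nash equilibrium; existence; uniqueness; regular distributions.

\section{Introduction}
In a continuous double auction (CDA), bids and asks arrive one by one and a transaction takes place as soon as they cross. Ruijgrok (2012) isolated the part of this process that leads up to the first transaction and turned it into a game. There is a continuum of buyers and sellers with private valuations. Each of them fixes a price in advance, and traders are then called at random until one item has been sold.

The main result of that paper concerns linear supply and demand. Among differentiable and strictly increasing strategies there is at most one Bayesian Nash equilibrium (BNE). For a certain range of the parameters it is given explicitly, and its total expected profit equals that of the competitive market. Outside this range it is claimed that there is no BNE. The paper ends by asking whether there are equilibria of other kinds, and whether uniqueness and the profit identity survive when supply and demand are not linear.

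We answer these questions. Throughout, supply and demand are continuous and strictly monotone, and their graphs intersect. All strategy profiles that lead to trade are admitted, including mixed and non-monotone ones, and the orders of traders who never trade are disregarded. Every such market has a BNE (Theorem \ref{thm:exist}). If marginal revenue is nonincreasing and marginal expenditure is nondecreasing, there is exactly one, and it is pure, continuous and strictly increasing (Theorem \ref{thm:unique}). This hypothesis is the regularity condition of Myerson (1981), in the form given to it by Bulow and Roberts (1989). It covers all linear markets, including those for which no equilibrium was thought to exist. Without regularity uniqueness can fail, even for symmetric and analytic supply and demand (Theorem \ref{thm:two}). Finally, the profit identity is the equality case of an inequality that holds when supply and demand are power functions with a common exponent. For general regular markets there is no inequality in either direction (Theorem \ref{thm:profit}).

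We know of no later work that extends Ruijgrok's results on this game. For other double auctions, existence of equilibrium with trade has been proved by Jackson and Swinkels (2005), Reny and Perry (2006) and Fudenberg, Mobius and Szeidl (2007). Their markets have finitely many traders whose orders are cleared simultaneously. Gayduk and Nadtochiy (2016) prove existence in a continuum game which, like ours, stops at the first trade, but which is driven by external demand and differences of belief. As for uniqueness, the two-player $k$-double auction of Chatterjee and Samuelson (1983) has a continuum of equilibria even for uniform valuations, see Satterthwaite and Williams (1989).

Several tools are borrowed. The payoff formulas, the use of the distribution of transaction prices as a variable, and the explicit linear solution are Ruijgrok's. Securing trade by a vanishing amount of non-strategic orders is an idea used by Jackson and Swinkels. Lemma \ref{lem:compare} is an elementary comparison argument of the kind familiar from Hamilton--Jacobi equations (Crandall and Lions, 1983), and the profit formula rests on the envelope calculation of Myerson and Satterthwaite (1983). The main new step is the analysis of price ranges that are skipped by one or both sides of the market. It yields both the uniqueness theorem and the counterexample.

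Section 2 defines the game and section 3 gives estimates for the payoffs. Section 4 describes the equilibria of a general market and states the existence theorem. Uniqueness is proved in section 5, and section 6 contains the market with two equilibria. Profits are compared in section 7, and section 8 lists some remaining problems. The longer verifications are in the appendices.

\section{The model}
The supply function $S:[0,1]\to[s_-,s_+]$ is a continuous increasing bijection and the demand function $D:[0,1]\to[d_-,d_+]$ is a continuous decreasing bijection. Both ranges lie in $[0,1]$, and $d_+>s_-$, $s_+>d_-$. A random seller has type $m=S(q)$ and a random buyer has type $M=D(q)$, with $q$ uniform on $[0,1]$. For real $z$, let $F(z)$ be the fraction of sellers of type at most $z$, and $G(z)$ the fraction of buyers of type at least $z$. We call the market {\it regular} if
\[
qS(q)\ \mbox{is convex and}\ qD(q)\ \mbox{is concave.}
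\]
No differentiability is assumed.

Before the auction, every seller chooses an ask and every buyer a bid in $[0,1]$. At each step a random seller or a random buyer is drawn, with equal probabilities, and submits this order. An order that meets or crosses the standing order of the other side is executed at the price of the standing order, and the auction ends. Otherwise it becomes the standing order of its own side, provided that it is strictly better than the previous one. At price $x$ the buyer earns $M-x$ and the seller $x-m$.

Following Milgrom and Weber (1985), a {\it profile} is a pair of joint distributions of type and order, one for each side, with the given type marginals. Put
\[
A(x)=\Pr({\rm ask}\le x),\qquad B(x)=\Pr({\rm bid}\ge x),\qquad c=\max_x\,\min(A(x),B(x)).
\]
Our $B$ is Ruijgrok's $B_c$. The maximum exists by upper semicontinuity. If $c>0$ the auction ends with probability one, and if $c=0$ it almost surely does not. A {\it BNE} is a profile with $c>0$ in which the order of almost every trader maximizes the payoff given in the next section.

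Let $a_-$ be the lowest point in the support of the asks and $b_+$ the highest point in the support of the bids. Traders whose orders have no chance of execution are called {\it extramarginal}. Two equilibria are regarded as the same if they differ only on a null set and in the orders of extramarginal traders.

The {\it reflection} $x\mapsto1-x$ of prices and types interchanges buyers and sellers and replaces $(S,D)$ by $(1-D,1-S)$. It preserves the rules and regularity. Every statement about buyers therefore has a counterpart for sellers, which we use without separate proof.

\section{Expected payoffs}
Put $r=A+B$, $T=A/r$ and
\[
\gamma_1(x)=\frac1{r(x)\,(A(x)+B(x+))},\qquad \gamma_2(x)=\frac1{r(x)\,(A(x-)+B(x))}.
\]
Each factor in these denominators is at least $c$. The expected profits per unit mass of traders (Ruijgrok, 2012, section 3) are
\begin{align}
\pi_b(x,M)&=(M-x)A(x)\gamma_1(x)+\int_{[0,x]}(M-z)\gamma_2(z)\dd A(z),\label{pib}\\
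\pi_a(x,m)&=(x-m)B(x)\gamma_2(x)+\int_{[x,1]}(z-m)\gamma_1(z)\dd(-B)(z).\label{pia}
\end{align}
To see that they apply to every profile with $c>0$, let the two sides arrive in independent Poisson streams of rate one. A bid $x$ becomes the standing bid exactly when it precedes all bids $\ge x$ and all asks $\le x$. This period has mean length $1/r(x)$. The bid is then executed with probability $A(x)/(A(x)+B(x+))$, which gives the first term of (\ref{pib}). In the same way an ask $z$ becomes the standing ask with weight ${\rm d}A(z)/r(z)$, and stays available for a mean time $1/(A(z-)+B(z))$. This gives the second term.

Write $h=A\gamma_1$, $k(x)=\int_{[0,x]}\gamma_2\dd A$ and $Q=h+k$. Then $Q(x)$ is the probability of trading per unit mass of buyers who bid $x$, and
\begin{equation}\label{piQ}
\pi_b(x,M)=(M-x)Q(x)+\int_0^xk(z)\dd z .
\end{equation}

\begin{lem}\label{lem:pay}
For any distributions of asks and bids with $c>0$, the following hold.
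\begin{enumerate}
\item $Q$ is nondecreasing, $Q\le2/c$, and $Q(1)-Q(x)\le2(1-T(x))/c$. The mean of $Q$ over the bids is one. If $A(x)\ge B(x)$, then $Q(x)\ge1/(4c)$.
\item If $x<x'$, then $Q(x')-Q(x)\ge A(x')(B(x)-B(x'))/8$.
\item If $M\le x<x'$ and $A(x')>0$, then $\pi_b(x',M)<\pi_b(x,M)$.
\item If $x<x'\le M$ and $\pi_b(x,M)\ge\pi_b(x',M)$, then
\[
(M-x')\,A(x')\,(B(x)-B(x'))\le16(x'-x)/c .
\]
\item Suppose that
\begin{equation}\label{noatom}
\mbox{bids have no atom where $A>0$, and asks have no atom where $B>0$.}
\end{equation}
Then $a_-<b_+$, $A(a_-)=B(b_+)=0$, and $A,B$ are positive and continuous on $I=(a_-,b_+)$. The functions $T$, $Q$ and $\pi_b$ are continuous everywhere. As a function of the bid, $\pi_b$ is zero on $[0,a_-]$ and nonincreasing on $[b_+,1]$. On $I$, in the sense of Stieltjes measures,
\begin{equation}\label{dpi}
{\rm d}Q=\frac2r\dd T,\qquad {\rm d}\pi_b(x,M)=(M-x)\dd Q-\frac Tr\dd x .
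\end{equation}
\end{enumerate}
\end{lem}
\noindent{\bf Proof}: See Appendix \ref{app:pay}.

\section{Bayesian Nash equilibria}
From now on $V$ denotes an arbitrary buyer type, and for $x\in I$ we write
\[
m(x)=S(A(x)),\qquad M(x)=D(B(x)).
\]
Let $K_a$ and $K_b$ be the intersections of $I$ with the supports of the asks and the bids. Let $U_b(V)=\max_x\pi_b(x,V)$, and define $U_a$ likewise.

\begin{lem}\label{lem:sort}
Every BNE has the following properties.
\begin{enumerate}
\item Condition (\ref{noatom}) holds.
\item Put $M_*=M(a_-+)$. Up to a null set, buyers of type $V<M_*$ are extramarginal, and those of type $V>M_*$ bid
\[
b(V)=\sup\{x\in I:M(x)\le V\}.
\]
This function is strictly increasing, $b(V)$ is optimal for $V$, and $a_-<b(V)\le V$. Every $x\in K_b$ is optimal for the type $M(x)$.
\item $M_*=\max(a_-,d_-)$. If $B$ is constant on an interval $(a_-,a_-+\delta)$, then it equals one there.
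\end{enumerate}
\end{lem}
\noindent{\bf Proof}:
\begin{enumerate}
\item Suppose that the bids have an atom at $x$ and $A(x)>0$. By Lemma \ref{lem:pay}.3, almost all buyers who bid $x$ have type at least $x$. The types have no atoms, so $x$ is optimal for some $V>x$. Letting $x'\downarrow x$ in Lemma \ref{lem:pay}.4 gives $B(x)=B(x+)$, a contradiction.
\item If $x$ is optimal for $V$ and $x'$ for $V'$, adding the two optimality inequalities gives $(V'-V)(Q(x')-Q(x))\ge0$. Fix $z\in I$. Almost every bid $x<z$ has $B(x)>B(z)$, and hence $Q(x)<Q(z)$ by Lemma \ref{lem:pay}.2. So the buyers who bid at least $z$ form the top fraction $B(z)$ of the types. That is, almost surely the bid is at least $z$ if and only if $V\ge M(z)$. Taking all rational $z\in I$ gives the stated description of the bids.

The function $M$ is continuous and tends to $d_+$ at $b_+$. Hence for $M_*<V<d_+$ we have $b(V)\in K_b$ and $M(b(V))=V$, and $b(V)\uparrow b_+=b(d_+)$ as $V\uparrow d_+$. Thus $b$ is strictly increasing. The set of $x\in I$ that are optimal for $M(x)$ is closed in $I$ and contains almost all bids in $I$, so it contains $K_b$. It follows that $b(V)$ is optimal for every $V>M_*$, and $b(V)\le V$ by Lemma \ref{lem:pay}.3.
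\item Part 2 gives $M_*\ge a_-$, and clearly $M_*\ge d_-$. A type $V>a_-$ earns a positive payoff by bidding in $(a_-,V)$, while almost all types in $[d_-,M_*)$ earn zero. So $M_*=\max(a_-,d_-)$. If $B$ is constant on $(a_-,a_-+\delta)$, then $V\ge b(V)\ge a_-+\delta$ for all $V>M_*$. Hence $M_*>a_-$, so $M_*=d_-$ and $B(a_-+)=1$.\qed
\end{enumerate}

Orders of extramarginal traders do not affect the payoffs on $I$, and by Lemma \ref{lem:pay}.5 every payoff attains its maximum on the closure of $I$. We may therefore let these traders submit their types, and define $b(M_*)$ as a right limit. Every BNE is then represented by strictly increasing functions $a(m)$ and $b(V)$ which are optimal for every type. Statements about equilibrium strategies refer to this representation.

\begin{thm}\label{thm:exist}
Every market as in section 2, regular or not, has a BNE. Every BNE is represented by pure, strictly increasing strategies.
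\end{thm}
\noindent{\bf Proof}: The second statement has just been shown. For the first, see Appendix \ref{app:exist}.

\subsection{First order conditions}
Since strategies may jump, the first order condition of a side need not hold at all prices. We therefore add slack variables, which measure the loss from quoting a skipped price.

\begin{lem}\label{lem:slack}
In a BNE there are continuous functions $\ell_a,\ell_b\ge0$ on $I$, locally of bounded variation, such that $\ell_a=0$ on $K_a$, $\ell_b=0$ on $K_b$, and
\begin{align}
{\rm d}\ell_b&=(1-T)\big(T\dd x-2(M-x)\dd T\big),\label{lb}\\
{\rm d}\ell_a&=T\big(2(x-m)\dd T-(1-T)\dd x\big).\label{la}
\end{align}
Conversely, let the asks and bids have atomless distributions, both concentrated on $[a_-,b_+]$. Let each ask $x$ be placed by the type $m(x)$ and each bid $x$ by the type $M(x)$. If such functions $\ell_a,\ell_b$ exist, this profile is a BNE.
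\end{lem}
\noindent{\bf Proof}: Put $L(x)=U_b(M(x))-\pi_b(x,M(x))$. This function is continuous and nonnegative, and vanishes on $K_b$. The convex function $U_b$ has the subgradient $Q(b(V))$ at $V$, and $b(M(x))=x$ for ${\rm d}M$-almost all $x$. Hence ${\rm d}[U_b(M(x))]=Q\dd M$. Since $\pi_b$ is affine in the type with slope $Q$, (\ref{dpi}) gives
\begin{equation}\label{dL}
{\rm d}L=\big(T\dd x-2(M-x)\dd T\big)/r .
\end{equation}
Let $\ell_b=BL$. Then (\ref{lb}) follows from $L\dd B=0$ and $B/r=1-T$. Reflection gives (\ref{la}).

Conversely, $L=\ell_b/B$ satisfies (\ref{dL}). For $x\in K_b$, $V=M(x)$ and $x'\in I$, equation (\ref{dpi}) yields
\[
\pi_b(x',V)-\pi_b(x,V)=\int_x^{x'}(V-M(z))\dd Q(z)-L(x')\le0,
\]
because $M$ and $Q$ are nondecreasing. Bids outside $I$ do no better, by Lemma \ref{lem:pay}.5.\qed

\medskip
We now take $t=T(x)$ as the independent variable. In a BNE, $T$ is continuous and nondecreasing and maps $I$ onto $(0,1)$. Let $p(t)$ be its generalized inverse, so that the level set $\{T=t\}$ is $[p(t-),p(t+)]$. On a level set $A/B$ is constant, hence so are $A$ and $B$. Thus $A,B,m,M$ are continuous functions of $t$, and
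\begin{equation}\label{ratio}
(1-t)A=tB>0 .
\end{equation}
Put
\[
y(t)=p(t)-tm-(1-t)M,\qquad \eta=\ell_a+\ell_b\ge0 .
\]
Adding (\ref{lb}) and (\ref{la}) shows that $\eta$ too is a function of $t$, and that
\begin{equation}\label{deta}
{\rm d}\eta=2y\dd t .
\end{equation}
Note that $y$ has one-sided limits everywhere and can only jump upwards.

\begin{lem}\label{lem:gaps}
In every BNE the following hold.
\begin{enumerate}
\item If $\eta(t)=0$, then $p$ is continuous at $t$ and $y(t)=0$.
\item For each component $(t_1,t_2)$ of $\{t\in(0,1):\eta(t)>0\}$ there is a $t_c\in[t_1,t_2]$ such that $p$ is $C^1$ on $(t_1,t_c)$ and on $(t_c,t_2)$, and
\begin{align}
&A\ \mbox{is constant and}\ \ tp'=2(M-p)&&\mbox{on }(t_1,t_c),\label{askgap}\\
&B\ \mbox{is constant and}\ \ (1-t)p'=2(p-m)&&\mbox{on }(t_c,t_2).\label{bidgap}
\end{align}
\end{enumerate}
\end{lem}
\noindent{\bf Proof}: On the level set $\{T=t\}$ we have
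\begin{equation}\label{level}
{\rm d}\ell_b=-{\rm d}\ell_a=t(1-t)\dd x .
\end{equation}
Its endpoints lie in $K_a\cup K_b$, since $T$ is not constant near them.
\begin{enumerate}
\item Here $\ell_b=0$ on the level set, which is therefore a point by (\ref{level}). So $y$ is continuous at $t$. As $\eta$ has a minimum there, $2y(t)=\eta'(t)=0$.
\item Consider $\ell_b-\ell_a$ on the price interval $T^{-1}((t_1,t_2))$. At a zero, $\ell_a=\ell_b>0$. Such a point lies in neither support, so $T$ is constant near it, and $\ell_b-\ell_a$ is strictly increasing near it by (\ref{level}). A continuous function with this property has at most one zero, and is negative before it and positive after it. Let $t_c$ be the value of $T$ at the zero. If there is no zero, take $t_c=t_2$ when the sign is negative and $t_c=t_1$ when it is positive.

For $t\in(t_1,t_c)$ we have $\ell_a>0$ on the level set. So $A$ is constant on $(t_1,t_c)$, and both endpoints of the level set lie in $K_b$. Then $\ell_b$ vanishes at both, and they coincide by (\ref{level}). Thus $p$ is continuous and $\ell_b=0$, and (\ref{lb}) gives (\ref{askgap}). Reflection gives (\ref{bidgap}).\qed
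\end{enumerate}

\section{Uniqueness for regular supply and demand}
\begin{thm}\label{thm:unique}
Consider a market as in section 2.
\begin{enumerate}
\item If it is regular, it has exactly one BNE among all profiles, up to null sets and extramarginal orders. The equilibrium strategies are continuous and strictly increasing.
\item Whether or not it is regular, it has at most one BNE that has continuous strategies and satisfies $a_-\ge d_-$ and $b_+\le s_+$.
\end{enumerate}
\end{thm}
The proof uses two lemmas. For a $C^1$ function $p$ on $(0,1)$, put
\[
\varphi=p+\tfrac12tp',\qquad\psi=p-\tfrac12(1-t)p' ,
\]
so that $(t^2p)'=2t\varphi$ and $((1-t)^2p)'=-2(1-t)\psi$. These are the buyer type and the seller type whose first order conditions hold at the price $p(t)$. We will reduce the equilibrium conditions to the single equation
\begin{equation}\label{HJ}
(1-t)F(\psi(t))=t\,G(\varphi(t))>0,\qquad0<t<1 .
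\end{equation}
No boundary conditions are needed.

\begin{lem}\label{lem:compare}
Equation (\ref{HJ}) has at most one bounded nondecreasing $C^1$ solution.
\end{lem}
\noindent{\bf Proof}: Let $p_1,p_2$ be two such solutions. There is no $t$ at which both $\psi_1>\psi_2$ and $\varphi_1>\varphi_2$. Otherwise (\ref{HJ}) and monotonicity would give $F(\psi_1)=F(\psi_2)>0$ and $G(\varphi_1)=G(\varphi_2)>0$. This forces $s_+\le\psi_2\le\varphi_2<\varphi_1\le d_-$, whereas $s_+>d_-$.

Let $w=p_1-p_2$ and suppose that $(t_1,t_2)$ is a component of $\{w>0\}$. By the previous paragraph $w'$ has no zero in it. If $w'<0$, then $w$ does not tend to zero at $t_1$, so $t_1=0$. Moreover $\psi_1>\psi_2$ on the component, hence $\varphi_1\le\varphi_2$, that is, $(t^2w)'\le0$. This is impossible, since $t^2w$ is positive and tends to zero as $t\downarrow0$. If $w'>0$, then likewise $t_2=1$, $\varphi_1>\varphi_2$ and $((1-t)^2w)'\ge0$, which is impossible as $t\uparrow1$. So $p_1\le p_2$, and by symmetry $p_1=p_2$.\qed

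\begin{lem}\label{lem:regular}
Let $qD(q)$ be concave and let (\ref{askgap}) hold on an open interval. Then $t^2y$ is locally Lipschitz there and $(t^2y)'=t^2e$ almost everywhere, where $e$ is strictly increasing.
\end{lem}
\noindent{\bf Proof}: By (\ref{ratio}), $B=A(1-t)/t$. So $B'=-B/(t(1-t))$, and $0<B<1$ on the interval. Let $J(t)$ be the right derivative of $qD(q)$ at $q=B(t)$. By concavity $J$ is nondecreasing and $M$ is locally Lipschitz. Almost everywhere,
\[
M-J=-BD'(B)=t(1-t)M' .
\]
Since $m$ is constant and $(t^2p)'=2tM$, we have
\begin{equation}\label{dy}
(t^2y)'=t^2\big(3(M-m)-(1-t)M'\big).
\end{equation}
We may thus take $e=3(M-m)-(M-J)/t$. Then
\[
{\rm d}e=3\dd M-\frac{{\rm d}M-{\rm d}J}{t}+\frac{1-t}{t}\dd M=2\dd M+\frac{{\rm d}J}t ,
\]
and $M$ is strictly increasing.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:unique}}: We begin with part 2. By Lemma \ref{lem:sort}, $M_*=a_-$ and $b(V)\downarrow a_-$ as $V\downarrow M_*$. The continuous function $b$ therefore takes every value in $I$, so $K_b=I$. Likewise $K_a=I$. Hence $\ell_a=\ell_b=0$ and $p$ is continuous. Equations (\ref{lb}) and (\ref{la}) show that $p$ is $C^1$ with $\varphi=M$ and $\psi=m$. Now (\ref{ratio}) is (\ref{HJ}), and Lemma \ref{lem:compare} determines $p$. In turn $p$ determines $I$, $A=F(\psi)$ and $B=G(\varphi)$, and hence the strategies by Lemma \ref{lem:sort}.

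For part 1, existence is given by Theorem \ref{thm:exist}. Take any BNE. We first locate the set $\{\eta>0\}$. Let $t_1\le t_c\le t_2$ be as in Lemma \ref{lem:gaps}, and suppose that $t_1<t_c$. Then $t_1>0$, because $A$ is a positive constant on $(t_1,t_c)$ and $A\to0$ as $t\downarrow0$. So $\eta(t_1)=y(t_1)=0$. If the function $e$ of Lemma \ref{lem:regular} had $e(t')\le0$ for some $t'\in(t_1,t_c)$, we would get $y\le0$ and then $\eta\le0$ on $(t_1,t')$, which is false. Thus $e>0$, and we have shown that
\[
t_1<t_c\quad\Longrightarrow\quad t_1>0,\quad y>0\mbox{ on }(t_1,t_c),\quad y(t_c-)>0 .
\]
By reflection,
\[
t_c<t_2\quad\Longrightarrow\quad t_2<1,\quad y<0\mbox{ on }(t_c,t_2),\quad y(t_c+)<0 .
\]
Since $y$ cannot jump downwards, only one of these cases occurs. In the first, $\eta$ increases on the whole component and cannot return to zero, so $t_2=1$. In the second, $t_1=0$. Consequently
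\[
\{\eta>0\}=(0,t_-)\cup(t_+,1)
\]
for some $t_-\le t_+$, where either interval may be empty. On $(0,t_-)$ we have (\ref{bidgap}) and $y<0$, and $B=1$ by Lemma \ref{lem:sort}.3. On $(t_+,1)$ we have (\ref{askgap}), $y>0$ and $A=1$.

By Lemma \ref{lem:gaps}, $p$ is continuous on $(0,1)$. For $t_-\le t\le t_+$ we have $\ell_a=\ell_b=y=0$. So $(1-t)\dd p=2(p-m)\dd t$ for $t\le t_+$, and $t\dd p=2(M-p)\dd t$ for $t\ge t_-$. Where $y=0$, both equations give the slope $2(M-m)$. Hence $p$ is $C^1$, with $\psi=m$ for $t\le t_+$ and $\varphi=M$ for $t\ge t_-$. Now use the identity
\[
(1-t)(\varphi-M)+t(\psi-m)=y .
\]
On $(0,t_-)$ it gives $\varphi<M=d_-$, so $G(\varphi)=1=B$. On $(t_+,1)$ it gives $F(\psi)=1=A$. Thus $A=F(\psi)$ and $B=G(\varphi)$ on all of $(0,1)$, and $p$ solves (\ref{HJ}). Uniqueness follows as in part 2.

By Lemma \ref{lem:sort}, a jump of $b$ requires an interval of prices in $I$, and hence an interval of $t$, on which $B$ is a constant less than one. Such an interval lies in $[t_-,t_+]$. On it both $y=0$ and (\ref{bidgap}) hold, which contradicts the reflected Lemma \ref{lem:regular}. So $b$ is continuous, and so is $a$.\qed

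\section{A market with two equilibria}
\begin{thm}\label{thm:two}
There is a market as in section 2, with $S$ real analytic, $S'>0$ and $D=1-S$, that has at least two BNE. The strategies in these two equilibria are discontinuous.
\end{thm}
\noindent{\bf Proof}: We take $S=\frac12-\sigma/6000$ and $D=\frac12+\sigma/6000$, where $\sigma'<0$, $\sigma(0)>0>\sigma(1)$ and $|\sigma|<3000$. The conditions of Lemma \ref{lem:slack} are invariant under increasing affine changes of the price scale, so we may calculate with $S=-\sigma$ and $D=\sigma$. This market is its own reflection. It is therefore enough to find one BNE that is not.

Let $(A,B)$ run along the staircase
\[
(0,1)\to(\tfrac14,1)\to(\tfrac14,\tfrac12)\to(1,\tfrac12)\to(1,0).
\]
At these five points $t=A/(A+B)$ equals $0,\frac15,\frac13,\frac23,1$. This defines $m=-\sigma(A)$ and $M=\sigma(B)$ as functions of $t$. Put $\tau=\frac15$ when $t<\frac13$ and $\tau=\frac23$ when $t>\frac13$. Let $p(\tau)=\tau m(\tau)+(1-\tau)M(\tau)$ and
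\begin{equation}\label{stair}
\begin{aligned}
(1-t)^2p(t)&=(1-\tau)^2p(\tau)+\int_t^\tau2(1-s)\,m(s)\dd s&&\mbox{for }t\le\tau,\\
t^2p(t)&=\tau^2p(\tau)+\int_\tau^t2s\,M(s)\dd s&&\mbox{for }t\ge\tau .
\end{aligned}
\end{equation}
Then (\ref{bidgap}) holds on the first and third legs of the staircase, and (\ref{askgap}) on the second and fourth. Define $y$ as before and put $\eta(t)=2\int_\tau^ty(s)\dd s$. In Appendix \ref{app:two} we find an analytic $\sigma$ for which $M(\tau)>m(\tau)$ for both values of $\tau$, $\eta\ge0$, and
\begin{equation}\label{match}
\eta(\tfrac13-)=\eta(\tfrac13+)=\tfrac29\big(p(\tfrac13+)-p(\tfrac13-)\big)>0 .
\end{equation}

Each $p(t)$ is a weighted average of types, so it is an admissible price. For $t\ge\tau$, the function $t^2(M-p)$ has derivative $t^2M'\ge0$ and is positive at $\tau$. Hence $p'>0$ there, and similarly for $t\le\tau$. At $t=\frac13$ the price jumps upwards. Inverting $p$ thus makes $A$ and $B$ continuous functions of the price, both constant across the jump.

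Take $(\ell_a,\ell_b)=(0,\eta)$ on the first and third legs, where only asks are placed. Take $(\ell_a,\ell_b)=(\eta,0)$ on the second and fourth, where only bids are placed. Interpolate linearly across the jump. These functions are continuous and nonnegative, and vanish on $K_a$ and $K_b$ respectively. On each leg, one of (\ref{lb}), (\ref{la}) is the differential equation for $p$, and their sum holds by the definition of $\eta$. Across the jump they reduce to (\ref{level}) with $t(1-t)=\frac29$, which holds by (\ref{match}). By Lemma \ref{lem:slack} we have a BNE. The sellers' strategy jumps at the type $S(\frac14)$ and the buyers' at $D(\frac12)$.

In the reflected BNE, $(A,B)$ passes through $(\frac12,\frac14)$. This point is not on the staircase, so the two equilibria are different.\qed

\section{Comparison of the BNE and competitive behaviour}
Let $q^*$ be the solution of $S(q)=D(q)$. In the competitive market, everybody who can afford it quotes the price $S(q^*)$. The total expected profits in that market and in a BNE are
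\[
P^c=\frac1{q^*}\int_0^{q^*}(D-S)\dd q,\qquad P^{BNE}=\int_0^1\big(U_a(S(q))+U_b(D(q))\big)\dd q .
\]
Payments cancel, so $P^{BNE}=\bar M-\bar m$, where $\bar M$ and $\bar m$ are the expected types of the successful buyer and seller. Put $\Delta=d_+-s_-$.

\begin{thm}\label{thm:profit}
For markets as in section 2 the following hold.
\begin{enumerate}
\item Let $S(q)=s_-+\alpha q^\kappa$ and $D(q)=d_+-\beta q^\kappa$, with $\kappa>0$. This market is regular, and its BNE satisfies
\[
P^{BNE}=P^c+\frac{U_a(s_+)+U_b(d_-)}{1+\kappa}\ \ge\ P^c .
\]
Equality holds if and only if $a_-\ge d_-$ and $b_+\le s_+$.
\item If $\kappa=1$ and $\gamma=\sqrt\beta/(\sqrt\alpha+\sqrt\beta)$, equality holds if and only if
\begin{equation}\label{range}
s_-+(1-\gamma)^2\Delta\ge d_-\quad\mbox{and}\quad d_+-\gamma^2\Delta\le s_+ .
\end{equation}
\item Each of $P^{BNE}>P^c$ and $P^{BNE}<P^c$ occurs in a regular market with cubic $S$ and $D$ in which $a_->d_-$ and $b_+<s_+$.
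\end{enumerate}
\end{thm}
\noindent{\bf Proof}:
\begin{enumerate}
\item Regularity holds because $q^{1+\kappa}$ is convex. The rank $q$ of the successful buyer has probability density $f(q)=Q(b(D(q)))$. Since $U_b'(V)=Q(b(V))$ almost everywhere, partial integration gives
\[
\int_0^1U_b(D(q))\dd q=U_b(d_-)-\int_0^1qD'(q)f(q)\dd q=U_b(d_-)+\kappa(d_+-\bar M).
\]
Adding the same identity for the sellers, we find
\[
P^{BNE}=U_a(s_+)+U_b(d_-)+\kappa(\Delta-P^{BNE}).
\]
Direct integration gives $P^c=\kappa\Delta/(1+\kappa)$, which proves the formula. Finally, $U_b\ge0$, and $U_b(V)>0$ exactly when $V>a_-$.
\item Suppose that equality holds. The proof of Theorem \ref{thm:unique}.2 then gives $\psi=m$ and $\varphi=M$, so (\ref{ratio}) becomes
\begin{equation}\label{linear}
\beta(1-t)(\psi-s_-)=\alpha t(d_+-\varphi).
\end{equation}
This says that $\alpha t^2(d_+-p)+\beta(1-t)^2(p-s_-)$ is constant, which is Ruijgrok's first integral. At $t=\gamma$ its value is $\alpha\gamma^2\Delta$. Therefore
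\begin{equation}\label{explicit}
p(t)=s_-+(1-\gamma)^2\Delta\,\frac{\gamma+t}{N(t)},\qquad N(t)=\gamma(1-t)+(1-\gamma)t .
\end{equation}
The limits $a_-=p(0+)$ and $b_+=p(1-)$ are the left-hand sides in (\ref{range}), so (\ref{range}) holds.

Conversely, assume (\ref{range}) and define $p$ by (\ref{explicit}). It satisfies (\ref{linear}), and
\[
p'=\frac{2\gamma^2(1-\gamma)^2\Delta}{N^2}>0,\qquad \psi-s_-=(1-\gamma)^2\Delta\,\frac{(\gamma+t)N-\gamma^2(1-t)}{N^2}>0 .
\]
Hence $s_-<\psi<p<s_+$ and $d_-<p<\varphi<d_+$. So $p$ solves (\ref{HJ}), and by Lemma \ref{lem:compare} it is the function belonging to the BNE. Thus $a_-\ge d_-$ and $b_+\le s_+$.
\item See Appendix \ref{app:cubic}.\qed
\end{enumerate}

Condition (\ref{range}) describes the parameters for which Ruijgrok found the explicit equilibrium. It fails, for example, for $S(q)=0.1+0.7q$ and $D(q)=0.55-0.05q$. In such a linear market there is still a continuous, strictly increasing BNE. It has $a_-<d_-$ or $b_+>s_+$, and its total profit is strictly larger than the competitive one. This contradicts part 2 of Lemma 2 in Ruijgrok (2012), on which the non-existence claim in that paper rests. The proof given there assumes that a seller who asks less than every bid is certain to trade once she is drawn. However, after raising her ask she can be undercut by another seller before the first buyer arrives.

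\section{Conclusion}
For continuous, strictly monotone, intersecting supply and demand, the single-item CDA always has an equilibrium with trade, and it has only one if the market is regular. Regularity is used in one place, Lemma \ref{lem:regular}, which prevents either side from skipping a range of prices between two that it uses. Without it such gaps can occur, and a symmetric market can have asymmetric equilibria. The equality of equilibrium and competitive profits found by Ruijgrok follows from the envelope formula, the common exponent of supply and demand, and the zero payoff of the weakest types.

We do not know how many equilibria an irregular market can have, nor how far regularity can be weakened. The game with finitely many traders and the auction of several items in succession have not been treated here.

\appendix
\section{Proof of Lemma \ref{lem:pay}}\label{app:pay}
Complete $x\mapsto(A(x),B(x))$ to a continuous monotone curve $\Gamma$ from $(0,1)$ to $(1,0)$, as follows. At the price $x$, go horizontally from $(A(x-),B(x))$ to $(A(x),B(x))$, and then vertically to $(A(x),B(x+))$. Denote the coordinates on $\Gamma$ by $(u,v)$, and put $\rho=u+v$ and $t=u/\rho$. Along $\Gamma$, $t$ is nondecreasing, $c\le\rho\le2$ and $\min(u,v)\le c$. Define
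\[
\tilde Q=\frac u{\rho^2}+\int\frac{{\rm d}u}{\rho^2},\qquad\mbox{so that}\qquad{\rm d}\tilde Q=\frac{2(v\dd u-u\dd v)}{\rho^3}=\frac2\rho\dd t ,
\]
where the integral is taken along $\Gamma$ from $(0,1)$. The mean of $\rho^{-2}$ over the horizontal segment at $x$ is $\gamma_2(x)$, and over the vertical segment it is $\gamma_1(x)$. Hence $Q(x)$ is the mean of $\tilde Q$ over the vertical segment at $x$, which may be a single point.
\begin{enumerate}
\item Monotonicity and the two upper bounds follow from $0\le{\rm d}\tilde Q\le(2/c)\dd t$. The mean of $Q$ over the bids is
\[
-\int_\Gamma\tilde Q\dd v=\int_\Gamma v\dd\tilde Q=\int_0^12(1-t)\dd t=1 .
\]
For $0<t\le\frac12$ we have $\rho=u/t\le c/t$. So $T(x)\ge\frac12$ implies $Q(x)\ge\int_0^{1/2}(2t/c)\dd t=1/(4c)$.
\item Let $(A(x),v)$ lie on the vertical segment at $x$. As ${\rm d}\tilde Q\ge{\rm d}t$ and $A(x)\le A(x')$,
\[
Q(x')-\tilde Q(A(x),v)\ge\frac{A(x')}{A(x')+B(x')}-\frac{A(x')}{A(x')+v}\ge\frac{A(x')(v-B(x'))}4 .
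\]
The mean of $v-B(x')$ over the segment is at least $(B(x)-B(x'))/2$.
\item By (\ref{piQ}), $\pi_b(x',M)-\pi_b(x,M)$ equals
\[
(M-x)(Q(x')-Q(x))-(x'-x)Q(x')+\int_x^{x'}k\dd z\le-(x'-x)h(x')<0 .
\]
\item By (\ref{piQ}) and $k\ge0$, we have $(M-x')(Q(x')-Q(x))\le(x'-x)Q(x)$. Apply parts 1 and 2.
\item There is a price at which $A$ and $B$ are both positive. Neither side has an atom there, so it lies strictly between $a_-$ and $b_+$. The statements on $A$ and $B$ now follow from (\ref{noatom}). Since $r\ge c$, the function $T$ is continuous, with $T=0$ on $[0,a_-]$ and $T=1$ on $[b_+,1]$. Vertical segments of positive length at a single price occur only where $t=0$. Hence $Q(x)=\tilde Q(A(x),B(x))$, and $Q$ is continuous with ${\rm d}Q=(2/r)\dd T$. By (\ref{piQ}), ${\rm d}\pi_b=(M-x)\dd Q-h\dd x$. As $h\ge0$, and $h=T/r$ on $I$, the remaining statements follow.\qed
\end{enumerate}

\section{Existence of a BNE}\label{app:exist}
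\noindent{\it Perturbed games.} For $n\ge2$, restrict orders to $X_n=\{0,\frac1n,\dots,1\}$. Let each arriving ask be replaced by the ask $0$ with probability $1/n$, and each arriving bid by the bid $1$ with probability $1/n$. Payoffs are given by (\ref{pib}) and (\ref{pia}) for the resulting order distributions. These have $A,B\ge1/n$ on $[0,1]$, so the payoff of each order is jointly continuous in the type and the profile.

The profiles with orders in $X_n$ form a convex set, compact in the weak topology. Assign to each profile the set of profiles that maximize the mean payoff of each side against it. This correspondence has nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point (Glicksberg, 1952). This is the usual argument for games with a continuum of players, see Mas-Colell (1984). At a fixed point $\lambda_n$, almost every trader uses an order that is optimal in $X_n$. Let $A_n,B_n,c_n,Q_n,\dots$ refer to its order distributions, replaced orders included. By Lemma \ref{lem:pay}.3, a chosen bid exceeds the buyer's type by at most $1/n$.

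\medskip\noindent{\it Trade does not vanish.} Fix $s_-<m_0<V_0<d_+$. The optimal payoff $U_b^n$ on the grid is nonnegative and nondecreasing in the type. Since $\pi^n_b\le Q_n$, Lemma \ref{lem:pay}.1 shows that its mean over the types is at most $1/(1-1/n)\le2$. The same holds for sellers, so
\[
U_b^n(V_0)+U_a^n(m_0)\le\frac2{G(V_0)}+\frac2{F(m_0)} .
\]
Let $x$ be the least point of $X_n$ with $A_n(x)\ge B_n(x)$. If $x=0$, then $c_n=1$. Otherwise apply the last statement of Lemma \ref{lem:pay}.1 to the bid $x$, and its reflection to the ask $x-1/n$. This gives
\[
U_b^n(V_0)+U_a^n(m_0)\ge\frac{(V_0-x)^++(x-1/n-m_0)^+}{4c_n}\ge\frac{V_0-m_0-1/n}{4c_n}.
\]
Hence $c_n\ge c_0>0$ for all large $n$.

Pass to a subsequence along which $\lambda_n$ converges weakly to a profile $\lambda$, and prices at which $c_n$ is attained converge to some $x_0$. The replaced orders disappear in the limit. By weak convergence $A(x_0),B(x_0)\ge c_0$, so $\lambda$ has $c\ge c_0$. Under $\lambda$, almost surely no bid exceeds the buyer's type.

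\medskip\noindent{\it The limit satisfies (\ref{noatom}).} Suppose that its bids have an atom at $x$ and $A(x)>0$. The types have no atoms, so there are $\delta,\nu>0$ such that the buyers of type above $x+\delta$ who bid $x$ have mass greater than $\nu$. Fix $0<\varepsilon<\delta/4$. For large $n$, the buyers of type above $x+\delta$ who bid in $(x-\varepsilon,x+\varepsilon)$ have mass greater than $\nu$ under $\lambda_n$. Let $x_n$ be the lowest bid that a positive mass of them use, and choose $x_n'\in X_n\cap(x+\varepsilon,x+2\varepsilon)$. Then
\[
B_n(x_n)-B_n(x_n')\ge(1-1/n)\nu,\qquad\liminf A_n(x_n')\ge A(x).
\]
Lemma \ref{lem:pay}.4 gives $\frac12\delta A(x)\nu\le48\varepsilon/c_0$ in the limit, which is false for small $\varepsilon$. Reflection deals with the asks. So Lemma \ref{lem:pay}.5 applies to $\lambda$.

\medskip\noindent{\it The payoffs converge.} For $x\le a_-$ we have $A_n(x)\to0$, so $h_n(x)$ and $k_n(x)$ tend to zero. On compact subsets of $I$, $A_n$ and $B_n$ converge uniformly. The contribution of $[0,z]$ to $k_n$ is at most $A_n(z)/c_0^2$, and $A(z)\to0$ as $z\downarrow a_-$. It follows that $h_n\to h$ and $k_n\to k$ on $I$. Thus $Q_n\to Q$ on $[0,b_+)$. For $x\ge b_+$ and $z\in I$, Lemma \ref{lem:pay}.1 gives
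\[
0\le Q_n(x)-Q_n(z)\le2(1-T_n(z))/c_0,
\]
and the same for $Q$. Letting $n\to\infty$ and then $z\uparrow b_+$, we get $Q_n(x)\to Q(x)$ here as well.

The $Q_n$ are monotone and $Q$ is continuous, so the convergence is uniform on $[0,1]$. Also $k_n=Q_n-h_n\to k$ boundedly, outside the countable set of atoms. By (\ref{piQ}), $\pi_b^n\to\pi_b$ uniformly in bid and type. We can therefore pass to the limit in
\[
\int\Big(\max_{z\in X_n}\pi_b^n(z,V)-\pi_b^n(x,V)\Big)\dd\lambda_n(V,x)=0 .
\]
Under $\lambda$, almost every buyer thus uses a bid that is optimal in $[0,1]$. The same holds for the sellers, so $\lambda$ is a BNE.\qed

\section{Supply and demand for Theorem \ref{thm:two}}\label{app:two}
For $\varepsilon>0$ and $j=1,2$, let
\[
\chi_j(q)=\Big(1+\exp\frac{q-j/4-\sqrt\varepsilon}{\varepsilon}\Big)^{-1},\qquad\sigma=-421+(g_1-g_2)\chi_1+g_2\chi_2 .
\]
As $\varepsilon\downarrow0$, $\chi_j$ tends to the indicator function of $[0,j/4]$. The convergence is in $C^1$ on $[0,j/4]$ and on compact subsets of $(j/4,1]$.

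We first evaluate (\ref{stair}) for the limiting step function. Integration gives
\begin{align*}
p(\tfrac13-)&=-421-\tfrac9{125}g_1,&\eta(\tfrac13-)&=\tfrac{44}{1125}g_1,\\
p(\tfrac13+)&=\tfrac{421}8-\tfrac{17}{48}g_2,&\eta(\tfrac13+)&=\tfrac16g_2-\tfrac{421}9 .
\end{align*}
The two equations in (\ref{match}) become the nonsingular system
\begin{equation}\label{system}
\tfrac{44}{1125}g_1-\tfrac16g_2=-\tfrac{421}9,\qquad\tfrac{26}{1125}g_1+\tfrac{17}{216}g_2=\tfrac{421}4 ,
\end{equation}
with solution $g_1=2000$, $g_2=750$. For these values the price jumps from $-565$ to $-213$, and $\eta(\frac13)=704/9$. On each of the intervals below,
\[
\eta=(M-m)z^2+\frac{2K}z-C,\qquad p=\begin{cases}m+K/z^2&\mbox{if }z=1-t,\\M-K/z^2&\mbox{if }z=t.\end{cases}
\]
\[
\begin{array}{c|rrccr}
t&m&M&z&K&C\\\hline
(0,1/5)&-2421&-421&1-t&1024&3840\\
(1/5,1/3)&-2421&-421&t&16&240\\
(1/3,1/2)&-1171&1171&1-t&3832/9&2240\\
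(1/2,2/3)&421&1171&1-t&250/9&250\\
(2/3,4/5)&421&1171&t&2000/9&1000\\
(4/5,1)&421&2421&t&9200/9&3800
\end{array}
\]
By the inequality of the arithmetic and geometric means,
\[
\eta\ge\big(27(M-m)K^2\big)^{1/3}-C,
\]
with equality only where $z^3=K/(M-m)$. In rows 3 and 6 we have $27(M-m)K^2>C^3$. In the other four rows $27(M-m)K^2=C^3$, and the point of equality is $t=\tau$. Hence $\eta>0$ on $[0,1]$, except at $t=\frac15$ and $t=\frac23$.

Now let $\varepsilon$ be small and positive. The functions $p$ and $\eta$ depend linearly on $\sigma$, through its values at $\frac14,\frac12,1$ and through integrals of $m$ and $M$ with bounded weights. So the equations in (\ref{match}) are still linear in $(g_1,g_2)$, and by dominated convergence their coefficients tend to those of (\ref{system}). They therefore have a solution that tends to $(2000,750)$. With this solution, $\sigma$ is analytic, $\sigma'<0$, $\sigma(0)>0>\sigma(1)$ and $|\sigma|<3000$. Moreover $\eta$ converges uniformly to the function in the table.

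On a fixed right neighbourhood of each $\tau$, we have $M'\to0$ and $M-m\to2000$ or $750$, uniformly. Since $y(\tau)=0$, the identity (\ref{dy}) gives $y>0$ there for small $\varepsilon$. The reflected identity gives $y<0$ on a fixed left neighbourhood. So $\eta\ge0$ on these neighbourhoods, and $\eta>0$ outside them by uniform convergence. All requirements of section 6 are met.\qed

\section{Total profit for cubic supply and demand}\label{app:cubic}
Let $S(q)=\frac12-\omega(4q/3)$ and $D(q)=\frac12+\omega(4q/3)$, where
\[
\omega(z)=\frac{2-3z}8+\varepsilon\,(10-45z+72z^2-40z^3).
\]
For small $|\varepsilon|$ this is a market as in section 2. It is regular, because $(z\omega)''=-\frac34+O(\varepsilon)$. The function
\[
3\omega+z\omega'=\tfrac34(1-2z)+30\varepsilon(1-2z)^3
\]
changes sign under $z\mapsto1-z$. It follows that $p(t)=\frac12-t\omega(t)+(1-t)\omega(1-t)$ satisfies
\[
p'=2\big(\omega(t)+\omega(1-t)\big)=\tfrac14+O(\varepsilon)>0 .
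\]
Hence $\psi=S(3t/4)$ and $\varphi=D(3(1-t)/4)$, so $p$ solves (\ref{HJ}). By Lemma \ref{lem:compare} and the proof of Theorem \ref{thm:unique}, it is the function belonging to the BNE, and $A=3t/4$, $B=3(1-t)/4$. In particular $a_-=D(\frac34)>d_-$ and $b_+=S(\frac34)<s_+$.

By (\ref{dpi}), $Q=8t/3$. The rescaled rank $z=4q/3$ of the successful buyer therefore has density $2(1-z)$ on $[0,1]$, and so does that of the successful seller. Thus
\[
P^{BNE}=4\int_0^1(1-z)\,\omega(z)\dd z=\tfrac14+6\varepsilon .
\]
The zero of $\omega$ is $z^*=\frac23+\frac{32}{81}\varepsilon+O(\varepsilon^2)$, which gives
\[
P^c=\frac2{z^*}\int_0^{z^*}\omega(z)\dd z=\tfrac14+\tfrac{142}{27}\varepsilon+O(\varepsilon^2).
\]
So $P^{BNE}-P^c=\frac{20}{27}\varepsilon+O(\varepsilon^2)$, which takes both signs.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
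\item Bulow, J. and Roberts, J. (1989). The simple economics of optimal auctions. {\it Journal of Political Economy} 97, 1060--1090.
\item Chatterjee, K. and Samuelson, W. (1983). Bargaining under incomplete information. {\it Operations Research} 31, 835--851.
\item Crandall, M.G. and Lions, P.-L. (1983). Viscosity solutions of Hamilton--Jacobi equations. {\it Transactions of the American Mathematical Society} 277, 1--42.
\item Fudenberg, D., Mobius, M. and Szeidl, A. (2007). Existence of equilibrium in large double auctions. {\it Journal of Economic Theory} 133, 550--567.
\item Gayduk, R. and Nadtochiy, S. (2016). Endogenous formation of limit order books: dynamics between trades. arXiv:1605.09720.
\item Glicksberg, I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. {\it Proceedings of the American Mathematical Society} 3, 170--174.
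\item Jackson, M.O. and Swinkels, J.M. (2005). Existence of equilibrium in single and double private value auctions. {\it Econometrica} 73, 93--139.
\item Mas-Colell, A. (1984). On a theorem of Schmeidler. {\it Journal of Mathematical Economics} 13, 201--206.
\item Milgrom, P.R. and Weber, R.J. (1985). Distributional strategies for games with incomplete information. {\it Mathematics of Operations Research} 10, 619--632.
\item Myerson, R.B. (1981). Optimal auction design. {\it Mathematics of Operations Research} 6, 58--73.
\item Myerson, R.B. and Satterthwaite, M.A. (1983). Efficient mechanisms for bilateral trading. {\it Journal of Economic Theory} 29, 265--281.
\item Reny, P.J. and Perry, M. (2006). Toward a strategic foundation for rational expectations equilibrium. {\it Econometrica} 74, 1231--1269.
\item Ruijgrok, M. (2012). A single-item continuous double auction game. arXiv:1210.5541.
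\item Satterthwaite, M.A. and Williams, S.R. (1989). Bilateral trade with the sealed bid $k$-double auction: existence and efficiency. {\it Journal of Economic Theory} 48, 107--133.
\end{list}

\end{document}
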